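\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\load}{\operatorname{load}}
\newcommand{\val}{\operatorname{val}}

\title{Ranking with Partitioning on Planar Graphs with Integer Values:\\ An Approximation Scheme at Threshold Three\\ and Hardness of Approximation from Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract} \noindent
Given a map of items with additive values, the worst rank that a region of value $W$ can receive is one plus the maximum number of disjoint connected regions of value at least $W$ in the rest of the map. For planar graphs with nonnegative integer values, and assuming {\sc P} $\neq$ {\sc NP}, we determine the fixed thresholds $W$ at which this problem has a polynomial-time approximation scheme: exactly those with $W \leq 3$. For $W=3$, where the problem is {\sc NP}-hard, we give such a scheme. For every $W \geq 4$, we prove hardness of approximation within an absolute constant, even on full rectangular grids. As a consequence, planar rank maximization, which is also the counting objective of the max-$p$-regions problem in geography, has no bicriteria approximation scheme. The hardness survives when regions may miss the threshold by any fixed fraction below one quarter, and it extends to unweighted planar graphs when the threshold is part of the input.
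\end{abstract}

\section{Introduction}

Many familiar rankings compare pieces of a map. A state is said to have one of the largest economies in the world, or a city one of the largest populations in its country. Each such statement depends on where the other borders happen to lie. Boardman \cite{boardman} recently proposed measuring this dependence by optimizing the rank of a fixed region over all partitions of the remaining items into connected sets. He showed that maximizing the rank is {\sc NP}-hard in general, and he proposed the planar case, which is the one that describes geography, as a direction for future work.

One would expect maps to be forgiving. Packing problems on planar graphs usually have approximation schemes, and every partition of a map into connected regions has small separators. Populations and economic outputs are also known only approximately, so hardness that depends on hitting a target exactly says little about them. This leads to the question studied here: if small errors are allowed both in the number of regions and in their values, can the worst rank on a map be computed efficiently?

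We show that it cannot, unless {\sc P} $=$ {\sc NP}, and we locate the point at which the difficulty begins. Suppose that values are nonnegative integers and that the special region has value $W$. For $W\le 2$ the problem is a classical matching problem. For $W=3$ we give a polynomial-time approximation scheme (PTAS) on all planar graphs. For every $W\geq4$ we show that it is {\sc NP}-hard to tell a rectangular grid that splits perfectly into regions of value $W$ from one in which a constant fraction of the regions must be lost. At $W=4$ the input is simply a matrix with entries in $\{0,1,2,3,4\}$.

The change has a simple source. Three units of value can always be gathered at one vertex along disjoint paths, so for $W=3$ a solution is a flow of one commodity. For $W=4$ there are two kinds of pairs, $1+3$ and $2+2$. A bundle of thin parallel regions then spells a binary word, and planarity keeps its letters in order. Such words let distant parts of a map address each other by name.

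The remainder of the paper has four parts. Section \ref{planar} states the classification and proves its negative half. Section \ref{three} gives the approximation scheme. Section \ref{variants} draws consequences for tolerances, uniform values, capacities and disjoint paths. Section \ref{future} lists what remains open.

The packing problem behind rank maximization has appeared under other names. It is the primary objective of the max-$p$-regions problem of Duque, Anselin and Rey \cite{maxp}. Casel et al.\ \cite{crown} call it $W$-weight packing and give a 3-approximation on all graphs. We know of no better published ratio for planar graphs with arbitrary nonnegative integer values, even at $W=3$. If all values are positive integers and $W$ is fixed, then minimal regions have bounded size and Baker's method \cite{baker} gives a PTAS. Chen et al.\ \cite{compact} study the packing of districts of bounded radius. On the negative side, Dyer and Frieze \cite{dyerfrieze} proved that partitioning a planar graph into connected sets of a fixed size $k\ge3$ is {\sc NP}-hard. Wallisch et al.\ \cite{wallisch} recently settled their conjecture on partitioning a planar graph into connected halves of equal size. Neither result applies once both kinds of error are allowed. Strong inapproximability on grids is known for disjoint paths \cite{ckn}, but there the input names an unbounded number of terminal pairs, whereas our input has only five kinds of cells when $W=4$.

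Several of our tools are borrowed. Gluing discs along boundary words was shown to be {\sc NP}-hard by Kharlampovich et al.\ \cite{klmt}, in the language of equations over free groups. Our words form a greedy insertion--deletion code in the style of Schulman and Zuckerman \cite{sz}. The algorithm follows the separator analysis of local search due to Chan and Har-Peled \cite{chp} and Mustafa and Ray \cite{mr}. It also uses the replacement of a capacitated vertex by a cycle, as in Kaplan and Nussbaum \cite{kn}, and the saddle count of Guattery and Miller \cite{gm}, which Wang \cite{wang} applied to such flows.

\section{The Planar Case of the Problem} \label{planar}

An instance of {\sc Rank Maximization} \cite{boardman} consists of a graph, an additive measure $\mu$ on its vertices, and a special set $S^*$. The task is to partition the other vertices into connected sets so that as many as possible have value at least $\mu(S^*)$. The rank of $S^*$ is one plus this number. Throughout, $G=(V,E)$ denotes the graph \emph{after} $S^*$ has been removed, $n=|V|$, and $W=\mu(S^*)$ is called the \emph{threshold}.

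\begin{definition}
A set $S\subset V$ is \emph{heavy} if it is connected and $\mu(S)\geq W$. We write $\nu=\nu(G)$ for the maximum number of pairwise disjoint heavy sets.
\end{definition}

Leftover vertices can be made singletons, so the maximum rank is $1+\nu$. A $(1-\epsilon)$-approximation of $\nu$ is therefore also one of the rank. Conversely, a gap between $\nu\ge K\geq 1$ and $\nu<(1-\epsilon)K$ gives a gap of $1-\epsilon/2$ for the rank.

We take $W$ to be a positive integer and all values to be nonnegative integers. Values are required to be positive in \cite{boardman}, and a zero may be read as a negligible positive value: adding $\frac1{n+1}$ to every vertex does not change which sets are heavy.

For $W=1$ the problem is trivial. For $W=2$, vertices of value at least 2 form singletons, and what remains is Gallai's problem of packing paths between terminals, which reduces to matching \cite{gallai}. For $W=3$ it is {\sc NP}-hard on planar graphs \cite{dyerfrieze}. Our main result completes the picture.

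\begin{theorem} \label{main}
Consider {\sc Rank Maximization} with nonnegative integer values and fixed threshold $W$.
\begin{enumerate}
\item[(a)] For $W=3$, there is a PTAS on planar graphs.
\item[(b)] There is an absolute constant $\epsilon_0>0$ such that the following is {\sc NP}-hard for every $W\geq4$. Given a full rectangular grid $G$ with values in $\{0,1,2,W-2,W-1,W\}$ and an integer $K$, distinguish the case that $V$ can be partitioned into $K$ connected sets of value exactly $W$ from the case that $\nu<(1-\epsilon_0)K$.
\end{enumerate}
\end{theorem}

The rest of this section proves (b). We begin with two elementary facts. Whenever we speak of the faces of a plane multigraph, each component having an edge is considered on its own sphere. Loops are allowed, and the length $|F|$ of a face is the length of its boundary walk.

\begin{lemma} \label{euler}
A connected plane multigraph with $h$ vertices and at least one edge satisfies $\sum_F(|F|-2)=2h-4$. A plane multigraph with at most $p$ vertices, $e$ edges and $f_1$ faces of length one has at least $e-3p-2f_1$ faces of length two.
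\end{lemma}

\begin{proof}
The identity is Euler's formula. It shows that a connected graph has at most $2h+f_1$ faces of length at least three, out of $e-h+2$ faces in total. Now sum over the components.
\end{proof}

\begin{lemma} \label{code}
Let $\Lambda\geq2$ and let $\ell\geq2$ be even. In time polynomial in $\Lambda$ and $2^\ell$ one can construct $\Lambda$ words in $\{1,2\}^\ell$, none containing two consecutive 2's, with the following property. If substrings $I$ and $J$ of two different words of the list have a common subsequence of length $t$, and $d=|I|+|J|-2t$, then
\[ t\leq 100\,\bigl(d+\log_2(\Lambda\ell)\bigr). \]
\end{lemma}

\begin{proof}
Choose the words one at a time. Draw a candidate with 1's in the odd positions and independent uniform letters in the even positions. A violation has $t>100\log_2(\Lambda\ell)$ and $d<t/100$. Fix an earlier word, the number $t$, the position of $I$ in the candidate and the position of $J$ in the earlier word. There are at most $\Lambda\ell^5$ such choices.

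The skipped positions can be chosen in at most $\binom{2t+d}{d}$ ways, and each way prescribes at least $\frac{t-1}2-d$ random letters. The quantity $(2e(2t+d)/d)^d$ increases with $d$, so
\[ \binom{2t+d}{d}\,2^{\,d-(t-1)/2}\leq (402e)^{t/100}\,2^{-(t-1)/2}\leq 2^{-t/4}\leq(\Lambda\ell)^{-25}. \]
Hence some candidate has no violation. We find one by exhaustive search, using longest common subsequence computations to test each candidate.
\end{proof}

\subsection{The Construction}

We reduce from {\sc 3-Dimensional Matching}. An instance has $3q$ elements and $m$ triples, and each element lies in one, two or three triples, so $q\le m\le 3q$. Petrank \cite{petrank} proved that, for some constant $\delta>0$, it is {\sc NP}-hard to distinguish instances with $q$ disjoint triples from instances with at most $(1-\delta)q$ disjoint triples. We may assume $q>4/\delta$.

There are $\Lambda=3q+3$ \emph{labels}: the elements, and three symbols $\mathsf{start}$, $\mathsf{real}$ and $\mathsf{spare}$. Assign to the labels the words of Lemma \ref{code} with $\ell=2\lceil\alpha\log_2\Lambda\rceil$, where $\alpha$ is a constant depending only on $\delta$.

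A \emph{tile} has a list of labeled \emph{input ports} and a list of labeled \emph{output ports}. We use the following tiles, in this order.
\begin{itemize}
\item The \emph{source} has no inputs and $m$ outputs labeled $\mathsf{start}$.
\item Each triple $(x,y,z)$ has a tile with one input labeled $\mathsf{start}$ and three outputs labeled $x,y,z$.
\item An element $x$ lying in $j$ triples has $j$ \emph{tokens}. Each token has one input labeled $x$ and one output. The output is labeled $\mathsf{real}$ for one token, the \emph{real token} of $x$, and $\mathsf{spare}$ for the others.
\item The \emph{real sink} has $3q$ inputs labeled $\mathsf{real}$. The \emph{spare sink}, omitted if $m=q$, has $3m-3q$ inputs labeled $\mathsf{spare}$. Neither has outputs.
\end{itemize}
Every label occurs equally often on inputs and on outputs. There are $p=7m$ ports of each kind and at most $p$ tiles.

A tile with $a$ inputs and $b$ outputs is drawn in three consecutive columns of the grid. The middle column contains a \emph{wall} of $\ell\max(a,b)$ consecutive cells of value $W$. Immediately to the right of the wall we write the words of the outputs, from top to bottom. Immediately to its left we write the words of the inputs, also from top to bottom, replacing each letter $x$ by $W-x$. These $2p\ell$ cells, over all tiles, are called \emph{letters}. All remaining cells have value zero.

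The tiles are placed from left to right. We leave $p\ell+2$ empty columns between consecutive tiles and at least $p\ell$ empty rows above and below each tile. Let $K$ be $p\ell$ plus the number of wall cells, so that $K\leq3p\ell$. The construction takes polynomial time.

\begin{definition}
A \emph{link} is a path whose ends are two letters with values summing to $W$ and whose other cells have value zero.
\end{definition}

\begin{lemma} \label{complete}
If there are $q$ disjoint triples, then the grid can be partitioned into $K$ connected sets of value $W$.
\end{lemma}

\begin{proof}
Process the tiles from left to right, maintaining a top-to-bottom list of the output ports not yet used. Each tile replaces a consecutive block of the list, carrying the labels of its inputs, by its own outputs. The $q$ disjoint triples use the top $q$ outputs of the source, and the other triples use the rest. The real tokens use the outputs of the $q$ disjoint triples, and the other tokens use the rest. The list now consists of $3q$ ports labeled $\mathsf{real}$ followed by the ports labeled $\mathsf{spare}$, and the sinks use these two blocks.

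We realize each port in the list by $\ell$ wires running to the right, so there are at most $p\ell$ wires at any time. At a tile, the wires it uses arrive in the rows of its input letters. The earlier wires of the list pass above the tile, and the later ones pass below it.

Between two tiles, the wires must move from rows $r_1<\dots<r_j$ to rows $r_1'<\dots<r_j'$. We move one wire vertically in each column while the others run horizontally. The wires going up move first, topmost first. Then the wires going down move, bottommost first. No wire meets a row occupied by another.

Each wire joins the $i$th letter of an output to the $i$th letter of an input with the same label, so it is a link. The $p\ell$ links and the individual wall cells are $K$ disjoint connected sets of value $W$. The remaining cells have value zero and can be absorbed one at a time into adjacent sets.
\end{proof}

\subsection{Decoding a Large Packing}

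Call a connected set \emph{tight} if its nonzero cells are a single wall cell, or are two letters with values summing to $W$. A tight set of the second kind contains a link.

\begin{lemma} \label{price}
If $\nu\geq(1-\epsilon)K$, then there are at least $(1-63\epsilon)p\ell$ disjoint links.
\end{lemma}

\begin{proof}
Give cells of value $0,1,W-1,W$ the prices $0,\,0.4,\,0.6,\,1$. If $W\geq5$, give the values $2$ and $W-2$ the prices $0.45$ and $0.55$. If $W=4$, give the value $2$ the price $0.5$. The total price is $K$.

A tight set has price 1. Any other heavy set contains a wall cell and another nonzero cell, or at least three letters, or two letters with values summing to more than $W$. In each case its price is at least $1.05$.

Suppose that a maximum packing has $k_1$ tight sets and $k_2$ others. Then $k_1+1.05k_2\leq K$ and $k_1+k_2\geq(1-\epsilon)K$, so $k_1\geq(1-21\epsilon)K$. At most $K-p\ell$ of the tight sets contain a wall cell, and $K\leq3p\ell$.
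\end{proof}

\begin{lemma} \label{decode}
There are constants $\alpha$ and $\epsilon_1>0$, depending only on $\delta$, such that if there are at least $(1-\epsilon_1)p\ell$ disjoint links, then there are more than $(1-\delta)q$ disjoint triples.
\end{lemma}

\begin{proof}
Extend each link at both ends to the adjacent wall cell, and contract every wall. This gives a plane multigraph $\Pi$ whose vertices are the tiles and whose edges are the links. We identify each edge end with its letter. Clockwise around a tile we meet its output letters from top to bottom and then its input letters from bottom to top. Let $u\leq2\epsilon_1p\ell$ be the number of letters that are not edge ends.

A \emph{corner} consists of an edge end and the next end clockwise at the same tile. It is \emph{inner} if the second end lies in the same port as the first and comes later in the clockwise reading of that port. It is \emph{clean} if it is inner and the two letters are adjacent cells. At most one corner per port is not inner, so at most $2p+u$ corners are not clean.

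\medskip\noindent\emph{Almost every link joins an output to an input.}
Call an edge \emph{one-sided} if it joins two output letters or two input letters. This can happen only if $W=4$ and both letters have value 2.

Adjacent letters of a port sum to at most $3$ or to at least $2W-3$, and so never to $W$. Thus the corner of a face of length one is not clean, and there are at most $2p+u$ such faces. By Lemma \ref{euler}, at least $|E(\Pi)|-3p-3(2p+u)$ faces have length two and two clean corners.

No such face is incident with a one-sided edge. Otherwise its other edge would also be one-sided, and some word would contain two consecutive 2's. Counting the two sides of each edge, there are at most $9p+3u$ one-sided edges. Delete them to obtain $\Pi'$. The number of letters that are not edge ends in $\Pi'$ is $u'\leq7u+18p$.

\medskip\noindent\emph{Almost every link joins ports with the same label.}
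In $\Pi'$, at most $2p$ corners are not inner, and the corner of a face of length one is among them. By Lemma \ref{euler}, at least $|E(\Pi')|-9p$ faces have length two and two inner corners.

The two edges of such a face join the same output port to the same input port, and their ends are consecutive in both ports. They occur in opposite clockwise orders at the two corners, so the edge that is higher in the output port is also higher in the input port. Call the lower edge the successor of the higher one. Each edge has at most one successor and one predecessor, and successors move downward. The edges of $\Pi'$ therefore fall into at most $9p$ chains.

A chain of $t$ edges spans a substring in each of its two ports, and it exhibits a common subsequence of length $t$ of the corresponding substrings of the two words. The letters it skips are not edge ends in $\Pi'$, and different chains skip different letters. By Lemma \ref{code}, at most $100\,(u'+9p\log_2(\Lambda\ell))$ edges join ports with different labels.

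Since $\Pi'$ has $p\ell-u'/2$ edges, at least $(1-\beta)p\ell$ of them join ports with equal labels, where
\[ \beta=101\Bigl(14\epsilon_1+\frac{18}{\ell}\Bigr)+\frac{900\log_2(\Lambda\ell)}{\ell}. \]
We fix $\alpha$ large enough and $\epsilon_1$ small enough that $\beta\leq\delta/100$.

\medskip\noindent\emph{Planarity selects disjoint triples.}
The edges joining equal labels form a bipartite multigraph between output ports and input ports, with maximum degree at most $\ell$. By K\H{o}nig's edge-coloring theorem it has a matching of size at least $(1-\beta)p$. At most $2\beta p$ ports are unmatched.

Call a triple \emph{complete} if its four ports are matched and the outputs of the three tokens matched to it are matched as well. An unmatched port makes at most one triple incomplete, unless it is the input of a token, in which case it affects only that token. Hence all but at most $6\beta p$ real tokens are matched to complete triples.

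A complete triple with both a real and a non-real token is joined to the source, and through its tokens to both sinks. Three such triples would give a subdivision of $K_{3,3}$ in $\Pi'$, so there are at most two. The number of triples matched to three real tokens is therefore at least
\[ \tfrac13(3q-6\beta p-4)\geq q-42\beta q-2>(1-\delta)q. \]
These triples are disjoint, because each element has only one real token.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Set $\epsilon_0=\epsilon_1/63$ and combine Lemmas \ref{complete}, \ref{price} and \ref{decode} with Petrank's theorem.
\end{proof}

\section{An Algorithm for the Threshold Three Case} \label{three}

In this section $W=3$ and $G$ is a simple plane graph. Let $T=\{v:\mu(v)>0\}$ and $M=\mu(V)$. Given $\epsilon\in(0,1)$, fix $c=\lceil40/\epsilon\rceil+1$.

Every heavy set contains a \emph{center} that collects three units of value along paths that are otherwise disjoint. Once the centers are known, the paths can be found by a flow computation, so we search locally over sets of centers. The obstacle is that combining parts of two solutions can violate vertex capacities in arbitrarily many places. We therefore search with relaxed capacities, which allow such combinations, and then show that the relaxation gains very little.

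\subsection{Preprocessing}

\begin{lemma} \label{kernel}
It suffices to give a PTAS for planar instances with $1\le M\leq8\nu$.
\end{lemma}

\begin{proof}
We use the balanced crown decomposition of Casel et al.\ \cite{crown}. Suppose a graph has positive integer weights $w$ and every component has weight at least $\lambda$. Then one can compute in polynomial time a partition $(C,H,R)$ of its vertices such that:
\begin{itemize}
\item there is no edge between $C$ and $R$, and each component of $G[C]$ has weight less than $\lambda$;
\item these components can be assigned to adjacent vertices of $H$ so that each vertex of $H$, together with its assigned components, has weight at least $\lambda$;
\item $R$ is partitioned into connected sets with weights in $[\lambda,3\lambda-3]$.
\end{itemize}
Delete the components of value less than 3, and apply this with $w=(n+1)\mu+1$ and $\lambda=3(n+1)$. Then $w(S)\geq\lambda$ if and only if $\mu(S)\geq3$. We obtain $|H|$ disjoint heavy sets in $C\cup H$, and every heavy set avoiding $H$ lies in $R$. Hence $\nu(G)=|H|+\nu(G[R])$, and it suffices to approximate $\nu(G[R])$. Each part of $R$ is heavy and has value at most 8. If $R$ is empty, we are done.
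\end{proof}

\begin{definition}
A \emph{pocket} is a connected set $Q$ with $\mu(Q)\leq c$ whose set $N(Q)$ of outside neighbors has size at most $c$.
\end{definition}

\begin{lemma} \label{pocket}
In polynomial time, $G$ can be replaced by a minor with the same $\nu$ and $M$ in which $|Q\cup N(Q)|$ is bounded by a function of $c$ for every pocket $Q$. Packings in the minor lift to packings in $G$.
\end{lemma}

\begin{proof}
Pockets are components of graphs $G-Z$ with $|Z|\le c$, so we can list them. For a pocket $Q$, let $H=G[Q\cup N(Q)]$, and call the at most $2c$ vertices of $N(Q)\cup(Q\cap T)$ its \emph{roots}. Non-roots have value zero and have no neighbors outside $H$.

The \emph{pattern} of $H$ is the collection of families $R_1,\dots,R_j$ of disjoint nonempty sets of roots for which $H$ has disjoint connected subgraphs containing exactly these sets of roots. It can be computed in polynomial time, because the disjoint connected subgraphs problem with a bounded number of terminals is polynomial-time solvable \cite{gm13}.

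A \emph{move} deletes a non-root or contracts a non-root into a neighbor. We apply moves that preserve the pattern of a pocket for as long as one exists. Each move removes a vertex, and packings lift by undoing contractions.

Such a move also preserves $\nu$. Given a packing, consider the components of the intersections of its sets with $H$. Each contains a root. Replacing them by disjoint connected subgraphs with the same roots in the new graph preserves connectivity, disjointness and values.

It remains to bound the size of a rooted graph $H$ that admits no pattern-preserving move. If there were no bound, there would be an infinite sequence of such graphs with the same numbered roots, the same pattern, and strictly increasing numbers of vertices. In any infinite sequence of graphs with the same numbered roots, some graph $H'$ is a minor of a later graph $H$, with the branch set of each root containing the corresponding root \cite{gm23}. Since $H$ has more vertices, either some non-root lies in no branch set, or some branch set contains an edge with a non-root end. The corresponding move keeps $H'$ as a rooted minor. Patterns can only shrink under rooted minors, so this move preserves the pattern, a contradiction.
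\end{proof}

From now on we assume the conclusions of both lemmas. Let $L\geq1$ be the least integer with $|Q\cup N(Q)|\le L$ for all pockets. The algorithm can compute $L$, and $L$ is bounded in terms of $c$.

For $x\in V$, let $\Gamma(x)$ be the set of vertices reachable from $x$ by a path with at most $L$ edges, all of whose vertices except possibly the last have degree at most $L$. Then $x\in\Gamma(x)$ and $|\Gamma(x)|\leq\gamma:=(L+1)^L$. Moreover,
\begin{equation} \label{guard}
N(Q)\subset\Gamma(x)\quad\text{whenever $x$ lies in a pocket $Q$.}
\end{equation}

\subsection{Relaxed Flows}

Let $C\subset V$ be a set of centers. The vertices of $Y(C)=\bigcup_{x\in T\cup C}\Gamma(x)$ are called \emph{guarded}.

\begin{definition}
A \emph{$C$-flow} consists of real numbers $f(u,v)=-f(v,u)$ on the edges and supplies $0\leq\sigma(v)\leq\mu(v)$. Put $\load(v)=\sigma(v)+\sum_u\max(f(u,v),0)$. Every non-center must send out exactly its load. Every center must send out nothing and have load at most 3. The \emph{size} of the flow is $\sum_v\sigma(v)=\sum_{x\in C}\load(x)$.

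The flow is \emph{strict} if every non-center has load at most 1. It is \emph{relaxed} if every guarded non-center has load at most 1, and every unguarded vertex has load at most 2 and satisfies the \emph{ring condition}: the net inflow along any set of cyclically consecutive edges is at most 1.
\end{definition}

To explain the name, replace an unguarded vertex $v$ by a \emph{ring}: a cycle with one node for each edge at $v$, in the planar order, whose edges have capacity $\frac12$ in either direction. The ring condition holds if and only if the flow extends to this ring. Indeed, under the condition, the partial sums of the inflows around $v$ span an interval of length at most 1. Subtracting its midpoint from the partial sums gives the clockwise flows on the ring edges; we call this the \emph{centered} extension. Conversely, the net inflow along consecutive edges must leave through two ring edges.

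Load at most 1 implies the ring condition, so strict flows are relaxed. Let $\val(C)$ be the maximum size of a relaxed $C$-flow. This is the optimum of a linear program of polynomial size. We search with the objective
\[ \Phi(C)=\val(C)-2|C|. \]

\begin{algorithm}[H]
\caption{Given a planar instance with $W=3$, compute at least $(1-\epsilon)\nu$ disjoint heavy sets}\label{alg}
\begin{algorithmic}
\State Apply Lemmas \ref{kernel} and \ref{pocket}, and take $r$ as in Lemma \ref{exchange}
\State $A\gets\emptyset$
\While{some $C\subset V$ has $|C\triangle A|\leq r$ and $\Phi(C)>\Phi(A)+\frac1{cn}$}
\State $A\gets C$
\EndWhile
\State Compute an integral strict $A$-flow of maximum size and decompose it into paths
\State For each center of load 3, form the union of the paths ending there
\State \Return these sets, after undoing the preprocessing
\end{algorithmic}
\end{algorithm}

We first show that the rounding step loses little.

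\begin{lemma} \label{round}
For every $C$, one can compute an integral strict $C$-flow of size at least $\val(C)-\frac{3M}{c-1}$.
\end{lemma}

\begin{proof}
Strict flows are ordinary flows with vertex capacities, so an integral maximum one can be computed. By the max-flow min-cut theorem, there are a set $Z\subset V$ and a union $S$ of components of $G-Z$, with $S\cap C=\emptyset$, such that its size is
\[ \tau=|Z\setminus C|+3|Z\cap C|+\mu(V\setminus(S\cup Z)). \]
In particular $|Z|\leq M$. Let $Z'$ be the set of unguarded vertices of $Z$.

Subdivide every edge with both ends in $Z$, and call the components that remain after deleting $Z$ \emph{pieces}. A piece meeting $T\cup C$ is \emph{forced}. We color a forced piece black if it lies in $S$ and white otherwise. The colors of the other pieces will be chosen below.

Consider a relaxed flow, and let $b(z)$ be the net flow from black pieces into $z\in Z$. Black pieces contain no centers, and white pieces supply at most $\mu(V\setminus(S\cup Z))$. The size of the flow is therefore at most
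\[ \sum_{z\in Z}\bigl(\sigma(z)+b(z)\bigr)+\mu(V\setminus(S\cup Z)). \]
The term for $z$ is at most 3 at a center and at most 1 at any other guarded vertex. If $z\in Z'$ and the color changes $2a(z)$ times around $z$, then the term is at most $a(z)$ by the ring condition. Consequently
\begin{equation} \label{gap}
\val(C)\leq\tau+\sum_{z\in Z'}\max(a(z)-1,0).
\end{equation}

By \eqref{guard}, a forced piece adjacent to $Z'$ is not a pocket. At most $M/c$ pieces have value greater than $c$. If $j$ pieces have more than $c$ neighbors, then the edge bound for simple bipartite planar graphs gives $(c+1)j\leq2(j+|Z|)$. Hence at most $\frac{3M}{c-1}$ forced pieces are adjacent to $Z'$.

Form a plane multigraph $J$ on the pieces adjacent to $Z'$, each contracted to a point. For every $z\in Z'$ and every two cyclically consecutive edges at $z$, join their far ends by an edge drawn alongside them. Then delete $Z'$. Each $z$ now lies in a face bounded by the edges drawn for it, and $2a(z)$ of these edges join different colors.

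Color the unforced pieces so as to minimize the number of edges of $J$ joining different colors. Consider a component of $J$ containing such an edge. Each maximal connected monochromatic set in it contains a forced piece, since otherwise we could flip its color. Contract these sets and delete the loops. We obtain a connected loopless plane multigraph whose number $h$ of vertices is at most the number of forced pieces in the component.

Every face of this multigraph has length at least 2. Each $z$ belonging to the component contributes $2a(z)$ edge sides to the face containing it, and different vertices $z$ contribute different sides. By Lemma \ref{euler}, the sum of $\max(2a(z)-2,0)$ over these $z$ is at most $2h-4$. Summing over the components bounds the last term of \eqref{gap} by $\frac{3M}{c-1}$.
\end{proof}

Call an unguarded vertex \emph{overloaded} if its load exceeds 1.

\begin{lemma} \label{saddle}
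For every $C$, there is a rational relaxed $C$-flow of size $\val(C)$ with at most $|T|+|C|$ overloaded vertices.
\end{lemma}

\begin{proof}
Among the relaxed flows of maximum size, take a rational one minimizing $\sum_{e\in E}|f(e)|$. Replace the unguarded vertices by rings carrying the centered extension. Delete the edges of $G$ with zero flow. Contract the ring edges whose flow has absolute value less than $\frac12$, so that a ring with no saturated edge becomes a single vertex. Direct the remaining edges along the flow, and call the resulting plane digraph $\Delta$.

The digraph $\Delta$ is acyclic. A ring that survives has saturated edges in both directions, so a directed cycle would use an edge of $G$. We could subtract a small amount of flow along this cycle, using the slack in the contracted edges. This would increase no load and would contradict minimality.

At each corner of $\Delta$, either one edge enters the vertex and the other leaves, or both enter or both leave. Charge the corner to its vertex in the first case and to its face in the second. Every vertex and every face receives an even charge. Call it a \emph{saddle} if its charge is at least 4.

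In a component with $e\ge1$ edges the charges sum to $2e$, so by Euler's formula the quantities $(\text{charge}-2)$ sum to $-4$. No face has charge zero, because $\Delta$ is acyclic. A vertex of charge zero is a source or a sink, and so lies in $T\cup C$. Thus there are at most $|T|+|C|$ saddles.

It remains to find a distinct saddle for each overloaded vertex $v$. If its ring became a single vertex, then that vertex is a saddle, since consecutive incoming edges carry at most 1.

Suppose instead that the ring survives and that none of its vertices in $\Delta$ is a saddle. Such a vertex corresponds to a stretch of the ring with successive clockwise flows $h_0,\dots,h_j$, where $|h_0|=|h_j|=\frac12$. Its inflows, in cyclic order, are the successive differences of the cyclic sequence $(0,h_0,\dots,h_j)$. They change sign only twice, and $h_0$ and $h_j$ are extreme values, so $h_0,\dots,h_j$ is monotone. The edges of $G$ at this vertex therefore carry total absolute flow $|h_j-h_0|$. This is 1 if the ring reverses direction there and 0 otherwise. Hence the face inside the ring has charge $2\load(v)>2$, and it is a saddle.
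\end{proof}

\subsection{Analysis of the Local Search}

We use Frederickson's division theorem \cite{fred} in the following form. There is a constant $\kappa$ such that, for every planar graph $H$ and every $r\geq2$, there are sets $V_1,V_2,\ldots$ of at most $r$ vertices with two properties. Every vertex and every edge of $H$ lies within some $V_i$. If $\partial_i$ is the set of vertices of $V_i$ that also lie in another $V_j$, then $\sum_i|\partial_i|\leq\kappa|V(H)|/\sqrt r$.

\begin{lemma} \label{exchange}
Let $r=\lceil(48\kappa c\gamma^2)^2\rceil$, where $\kappa\geq 1$. The set $A$ at the end of the loop in Algorithm \ref{alg} satisfies $\Phi(A)\geq\nu-2M/c$.
\end{lemma}

\begin{proof}
In each set of a maximum packing, choose three units of value and a spanning tree. Send the three units along the tree to the median of their locations. This gives a set $B$ of $\nu$ centers and a strict $B$-flow $f_B$ in which every center has load 3. Let $f_A$ be the $A$-flow given by Lemma \ref{saddle}.

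Let $X$ consist of $Y(A)$, $Y(B)$ and the vertices overloaded by $f_A$. Since $\Phi(A)\geq0$, we have $|A|\leq M/2$. Also $|B|\leq M/3$ and $|T|\leq M$, so $|X|\leq4\gamma M$.

\medskip\noindent\emph{The exchange graph.}
Replace every vertex outside $X$ by a ring, and extend both flows. The difference $f_B-f_A$ is rational and is conserved at the ring nodes. Represent it by parallel arcs that all carry the same small amount. At each ring node, pair the incoming and outgoing arcs without crossings, by repeatedly pairing and removing an incoming and an outgoing arc that are cyclically adjacent.

The arcs then form noncrossing trails. Apart from closed trails avoiding $X$, each trail has both ends in $X$ and no other vertex in $X$; we call these \emph{strands}. Let $H$ be the graph on $X$ consisting of the edges of $G[X]$ and an edge between the ends of each strand. This graph is planar. Apply the division theorem to $H$, and put $I_i=V_i\setminus\partial_i$. The sets $I_i$ are disjoint, and every $H$-neighbor of $I_i$ lies in $V_i$.

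\medskip\noindent\emph{One exchange.}
Fix $i$, and define
\[ D_i=\partial_i\cup\{b\in B\cap I_i:\Gamma(b)\not\subset V_i\},\qquad C_i=(A\setminus V_i)\cup\bigl((B\cap I_i)\setminus D_i\bigr). \]
Then $|C_i\triangle A|\leq r$ and $C_i\cap D_i=\emptyset$.

We claim that $|D_i|\leq\gamma|\partial_i|$. A path witnessing $\Gamma(b)\not\subset V_i$ lies in $X$, so it is a path of $H$. The vertex $z$ just before its first exit from $V_i$ belongs to $\partial_i$. All vertices up to and including $z$ have degree at most $L$, so $b\in\Gamma(z)$. Thus $D_i\subset\bigcup_{z\in\partial_i}\Gamma(z)$, which proves the claim.

Let $f_i$ be $f_A$ plus all strands with an end in $I_i$. Use the supplies of $f_B$ on $I_i$ and those of $f_A$ elsewhere. On every edge, including ring edges, $f_i$ lies between $f_A$ and $f_B$. We check that $f_i$ satisfies the requirements of a relaxed $C_i$-flow at every vertex $v\notin D_i$.
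\begin{itemize}
\item If $v\notin X$, then $v$ is unguarded for $C_i$, and conservation and the ring capacities hold. Both $f_A$ and $f_B$ have load at most 1 at $v$, so $f_i$ has load at most 2.
\item If $v\in I_i\setminus D_i$, then $f_i$ agrees with the strict flow $f_B$ at $v$, and $v\in C_i$ exactly when $v\in B$.
\item If $v\in X\setminus V_i$, then $f_i$ agrees with $f_A$ at $v$, and $v\in C_i$ exactly when $v\in A$. If $v$ is guarded for $C_i$, then it is guarded for $A$, because the new centers guard only vertices of $V_i$.
\end{itemize}

At a vertex of $D_i$, the total absolute flow on the incident edges is at most $4$ under $f_A$ and at most $3$ under $f_B$, and hence at most 7 under $f_i$. Now work in the network whose rings replace exactly the vertices outside $Y(C_i)\cup D_i$. Decompose $f_i$ into directed cycles and directed paths, where each path starts at a supply or in $D_i$ and ends in $C_i$ or in $D_i$. Discard all those meeting $D_i$, reduce the supplies accordingly, and set the supplies on $D_i$ to zero.

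This only decreases absolute flows, so the result is a relaxed $C_i$-flow. The centers lose at most $7|D_i|$ in total. For $a\in A$, write $\phi(a)=\load_{f_A}(a)-2\in[-2,1]$, and extend $\phi$ additively, so that $\phi(A)=\Phi(A)$. We obtain
\[ \Phi(C_i)\geq\Phi(A)-\phi(A\cap V_i)+|B\cap I_i|-8|D_i|. \]

\medskip\noindent\emph{Summation.}
Since the loop has stopped, $\Phi(C_i)\leq\Phi(A)+\frac1{cn}$. Therefore
\[ |B\cap I_i|\leq\phi(A\cap I_i)+(8\gamma+1)|\partial_i|+\frac1{cn}. \]
Sum this over the at most $n$ indices with $I_i\neq\emptyset$, and put $s=\sum_i|\partial_i|$. We have $\sum_i|B\cap I_i|\geq\nu-s$ and $\sum_i\phi(A\cap I_i)\leq\Phi(A)+2s$. Hence
\[ \nu\leq\Phi(A)+(8\gamma+4)s+\frac1c\leq\Phi(A)+\frac{48\kappa\gamma^2M}{\sqrt r}+\frac1c\leq\Phi(A)+\frac{2M}c. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
We have $\Phi\leq M\leq8n$, so the loop runs at most $8cn^2$ times. Each iteration solves $n^{O(r)}$ linear programs, and $r$ is bounded in terms of $\epsilon$. The running time is therefore polynomial for fixed $\epsilon$.

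In an integral strict flow, the paths ending at different centers are disjoint, and those ending at a center of load 3 form a heavy set. Every other center has load at most 2. By Lemmas \ref{round} and \ref{exchange}, the number of heavy sets obtained is at least
\[ \val(A)-\frac{3M}{c-1}-2|A|\geq\nu-\frac{5M}{c-1}\geq\Bigl(1-\frac{40}{c-1}\Bigr)\nu\geq(1-\epsilon)\nu. \qedhere \]
\end{proof}

\section{Variants of the Problem} \label{variants}

\subsection{Tolerance and Uniform Value Variants}

A bicriteria approximation scheme would return, for each fixed $\epsilon>0$, at least $(1-\epsilon)\nu$ disjoint connected sets of value at least $(1-\epsilon)W$. Theorem \ref{main} rules this out unless {\sc P} $=$ {\sc NP}, even with a much larger tolerance in the values. The same holds in the uniform value case of \cite{boardman}, where every vertex has value 1 and the threshold is part of the input.

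\begin{corollary} \label{tolerance}
Fix $\eta\in(0,\frac14]$. It is {\sc NP}-hard to find at least $(1-\epsilon_0)\nu$ disjoint connected sets of value at least $(\frac34+\eta)W$ in each of the following cases:
\begin{enumerate}
\item[(a)] full rectangular grids with values in $\{0,1,2,3,4\}$ and $W=4$;
\item[(b)] planar graphs with all values equal to 1 and $W$ part of the input.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a), integrality makes every such set heavy, so Theorem \ref{main}(b) applies.

For (b), start from an instance of (a) with $n$ cells, and let $k=\lceil n/\eta\rceil$. Attach $k\mu(v)$ pendant leaves to each cell $v$, give all vertices value 1, and use the threshold $4k$. Disjoint heavy sets of the grid, together with their leaves, remain heavy. Conversely, a connected set with at least $(3+4\eta)k$ vertices contains more than $3k$ leaves, along with the cells they are attached to. Its cells therefore form a connected set of original value at least 4.
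\end{proof}

\subsection{Capacity Variant}

In districting one may instead bound the value of each region from above and ask for few regions. The same instances are hard for this objective.

\begin{corollary}
Given a full rectangular grid with values in $\{0,1,2,3,4\}$ and an integer $K$, it is {\sc NP}-hard to distinguish the following two cases. In the first, there is a partition into $K$ connected sets of value 4. In the second, every partition into connected sets of value less than 5 has more than $(1+\epsilon_0)K$ parts.
\end{corollary}

\begin{proof}
Use the construction with $W=4$, and give the values $0,1,2,3,4$ the prices $0,\,0.2,\,0.5,\,0.8,\,1$. The total price is $K$. A connected set of value at most 4 has price 1 if it is tight and at most $0.9$ otherwise. A partition into at most $(1+\epsilon_0)K$ such sets therefore has at least $(1-9\epsilon_0)K$ tight ones. These contain at least $(1-27\epsilon_0)p\ell$ disjoint links, and Lemma \ref{decode} applies.
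\end{proof}

\subsection{Terminal Variants}

Finally, the results can be stated without any numerical values.

\begin{corollary}
Assume {\sc P} $\neq$ {\sc NP}.
\begin{enumerate}
\item[(a)] For fixed $W$, consider packing vertex-disjoint trees, each containing at least $W$ vertices of a given terminal set, in a planar graph. This problem has a PTAS if and only if $W\leq3$.
\item[(b)] Given a planar graph and disjoint vertex sets $S_1,T_1,S_2,T_2$, consider packing vertex-disjoint paths, each joining $S_1$ to $T_1$ or $S_2$ to $T_2$. This problem has no PTAS.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) concerns values in $\{0,1\}$, so the algorithms for $W\le3$ apply. For $W\geq4$, replace the value of each cell $v$ in Theorem \ref{main}(b) by $\mu(v)$ pendant terminals. This preserves $\nu$.

For (b), use the construction with $W=5$ and delete the walls. Let $S_j$ be the set of letters of value $j$ and $T_j$ the set of letters of value $5-j$. In the first case of Theorem \ref{main}(b), the proof of Lemma \ref{complete} gives $p\ell$ paths. In the second case, any family of paths forms a packing of heavy sets together with the individual wall cells. It therefore has fewer than $p\ell-\epsilon_0K\leq(1-\epsilon_0)p\ell$ members.
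\end{proof}

\section{Future Work} \label{future}

Our classification concerns the existence of approximation schemes and leaves the constants open. The constant $\epsilon_0$ is very small, and we have not determined the best ratio on planar graphs for any fixed $W\geq4$. We also do not know whether the fraction $\frac34$ in Corollary \ref{tolerance} can be lowered.

On the algorithmic side, the exponent in the running time of Algorithm \ref{alg} depends on $\epsilon$ through Lemma \ref{pocket}, whose proof gives no explicit bound. It would be useful to have an explicit bound, or a running time of the form $g(\epsilon)n^{O(1)}$.

For applications, the hard instances rely on long, thin regions running side by side. A natural next question is how weak a compactness requirement on the regions is enough to restore a bicriteria approximation scheme.

\end{document}
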